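# Does the Analysis of Goal Relabeling Need Uniform Convergence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2024) explain the benefit of goal relabeling in reinforcement learning (RL) through the algorithm `GOALIVE`, whose sample complexity is governed by the goal-conditioned Bellman-Eluder (GOAL-BE) dimension. Their proof estimates the Bellman error of every hypothesis at every goal. We give a shorter proof that does not. To reject a wrong hypothesis, it is enough to examine one goal, fixed before the data are drawn. Only the true hypothesis has to be controlled at all goals. The proof has no auxiliary lemmas and cites only Hoeffding's inequality. It recovers the theorem with its original parameters, and it also covers problems where uniform convergence fails. The published statement needs two corrections, both already used in its published proof, and we show that it is false without either one.

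## 1. Introduction

When rewards are sparse, a trajectory that misses the target goal may still be informative about other goals. Hindsight experience replay exploits this by relabeling the trajectory (Andrychowicz et al., 2017). Zheng et al. (2024) build relabeling into an elimination algorithm, `GOALIVE`. Their main result, Theorem 5.9, says that it finds an $\mathcal O(\epsilon)$-optimal policy in $\widetilde{\mathcal O}(H^3d^2/\epsilon^2)$ episodes, where $H$ is the horizon and $d$ is the GOAL-BE dimension.

Their proof passes through six lemmas. The heaviest is a uniform convergence bound over all pairs of a hypothesis and a goal. This raises two questions. First, is that bound needed? Second, what does the guarantee depend on once it is removed? We answer them as follows.

- For the first question, we show that **one witness goal per wrong hypothesis replaces uniform convergence**. We explain the idea in §3 and give the entire proof in Appendix A.
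- For the second question, we show in §5 that **the goal space has to be covered only for the rewards and the optimal value function**, rather than for the whole hypothesis class (Theorem 5.4). The original theorem follows by substituting its parameters (Corollary 5.5).

We read the original theorem as its proof does: Bellman residuals are bounded by $3$, and the elimination test takes absolute values before maximizing over goals. The printed setup differs on both points, and either difference makes the statement false (Lemma 5.6). Theorem 5.4 allows an arbitrary bound on the residuals.

### 1.1. Related Work

The closest work is Zheng et al. (2024), and we know of no other proof of their theorem. They adapt the analysis by Jin et al. (2021) of `OLIVE` (Jiang et al., 2017), which builds on the eluder dimension (Russo & Van Roy, 2013). The deterministic part of our proof comes from this line of work. The optimism and telescoping argument is due to Jiang et al. (2017), and the count of iterations is due to Jin et al. (2021). Chen et al. (2022) extend `OLIVE` to reward-free exploration under completeness assumptions.

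Our probabilistic step draws on classical hypothesis testing. Using one test for each small ball of alternatives goes back to Le Cam (1973) and Birgé (1983). Choosing a distinguishing function before seeing the data underlies Scheffé estimates (Devroye & Lugosi, 2001). In model-based RL, Sun et al. (2019) use such a device in a modified algorithm to avoid dependence on a class of test functions. We use these ideas only in the analysis, so our witnesses may depend on the unknown environment.

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and sample sizes are rounded up.

## 2. Preliminary

Consider an episodic MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, and a fixed initial state $s_1$. The known rewards $r_h(s,a,g)\in[0,1]$ depend on a goal $g\in\mathcal G$, and the unknown transitions do not. Let $Q^*_h(s,a,g)$ be the optimal action-value function for goal $g$. For the target goal $g^*$, let $J(\pi)$ be the expected return of a policy $\pi$, and let $J^*=\max_\pi J(\pi)$.

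The learner has a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\times\mathcal G\to[0,H-h+1]$. We set $\mathcal F_{H+1}=\{0\}$. A hypothesis $f$ predicts the value $v(f)=\max_a f_1(s_1,a,g^*)$. Its greedy policy $\pi_f$ maximizes $f_h(s,\cdot,g^*)$ at step $h$. As in the original work, we take measurability for granted and assume that the maxima defining greedy actions and optimistic hypotheses are attained.

The *residual* of $f$ on a trajectory and its *average Bellman error* are

$$
\begin{aligned}
\Delta_h(f,g)&=f_h(s_h,a_h,g)-r_h(s_h,a_h,g)-\max_{a}f_{h+1}(s_{h+1},a,g),\\
\mathcal E(f,\pi,h,g)&=\mathbb E_\pi[\Delta_h(f,g)].
\end{aligned}\tag{1}
$$

We write $\widehat{\mathcal E}(f,\pi,h,g)$ for the average of $\Delta_h(f,g)$ over a batch of independent episodes of $\pi$. The Bellman equation gives $\mathcal E(Q^*,\pi,h,g)=0$ for all $\pi,h,g$.

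We use one outside result (Hoeffding, 1963). If $\overline X$ is the average of $n$ independent copies of a random variable $X\in[-B,B]$, then for every $x>0$,

$$
\mathbb P\big(|\overline X-\mathbb EX|\ge x\big)\le 2\exp\big(-nx^2/(2B^2)\big).\tag{2}
$$

## 3. Eliminating Hypotheses without Estimating Their Errors

This section shows that relabeled Bellman errors can be badly estimated, and explains why this does no harm.

### 3.1. Example

Take $H=2$, one action, zero rewards, and $s_2$ uniform on $[0,1]$. The goals are the finite subsets of $[0,1]$, with $g^*=\emptyset$. Let $\mathcal F_1=\{0,1\}$ and $\mathcal F_2=\{0,\phi\}$, where $\phi(s,a,g)=\mathbb 1\{s\in g\}$.

The hypothesis $f=(0,\phi)$ has $\mathcal E(f,\pi,1,g)=0$ for every $g$. Yet the goal $g$ consisting of the sampled states gives $\widehat{\mathcal E}(f,\pi,1,g)=-1$. Uniform convergence therefore fails at every sample size.

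### 3.2. Witness Goals

In the example, a test based on the largest empirical error rejects $f$. This costs nothing, because $f\ne Q^*$. An elimination test only has to keep $Q^*$ and reject the hypotheses whose true error is large.

The first requirement involves all goals but only one hypothesis. The second involves many hypotheses but only one goal for each, since a supremum over goals is at least its value at any single goal. We call a goal at which the true error is large a *witness*. **Neither requirement involves the product $\mathcal F\times\mathcal G$.**

## 4. Algorithm: `GOALIVE`

We restate the algorithm of Zheng et al. (2024).

**Algorithm 1** (`GOALIVE`). Set $\mathcal B^0=\mathcal F$. For $t=1,2,\dots$:

1. Choose $f^t\in\operatorname{argmax}_{f\in\mathcal B^{t-1}}v(f)$, and let $\pi^t=\pi_{f^t}$.
2. Draw an *activation batch* of $n_{\rm act}$ fresh episodes of $\pi^t$. If $\sum_{h=1}^H\widehat{\mathcal E}(f^t,\pi^t,h,g^*)\le H\zeta_{\rm act}$, stop and return $\pi^t$.
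3. Otherwise, choose any $h^t$ with $\widehat{\mathcal E}(f^t,\pi^t,h^t,g^*)\ge\zeta_{\rm act}$.
4. Draw an *elimination batch* of $n_{\rm elim}$ fresh episodes of $\pi^t$. Let $\mathcal B^t$ consist of the $f\in\mathcal B^{t-1}$ that, on this batch, pass the test

$$
\sup_{g\in\mathcal G}\big|\widehat{\mathcal E}(f,\pi^t,h^t,g)\big|\le\zeta_{\rm elim}.\tag{3}
$$

**Connection with the Printed Pseudocode.** Line 12 of the original pseudocode has $|\max_g\widehat{\mathcal E}|$ on the left of (3). The original Lemma D.2 treats this statistic as an estimate of $\max_g|\mathcal E|$, so (3) is the test that the original proof requires.

## 5. Analysis of `GOALIVE`

We first recall the complexity measure and then state the guarantee.

### 5.1. Complexity Measure: GOAL-BE Dimension

The following definition writes out Definitions 5.1–5.3 of Zheng et al. (2024) for the family $\mathcal D_{\mathcal F}$ of state-action distributions generated by greedy policies.

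**Definition 5.1** (GOAL-BE Dimension). *The dimension $\dim_{\rm GOAL\text{-}BE}(\mathcal F,\mathcal D_{\mathcal F},\alpha)$ is the largest $k$ for which there are a step $h$, a scale $\alpha'\ge\alpha$, policies $\pi^1,\dots,\pi^k\in\{\pi_f:f\in\mathcal F\}$, and hypotheses $f^1,\dots,f^k\in\mathcal F$ such that, for all $i\in[k]$,*

$$
\sum_{j<i}\sup_{g\in\mathcal G}\mathcal E(f^i,\pi^j,h,g)^2\le\alpha'^2
\qquad\text{and}\qquad
|\mathcal E(f^i,\pi^i,h,g^*)|>\alpha'.
$$

### 5.2. Sample Complexity of `GOALIVE`

Fix $\epsilon,\delta\in(0,1]$ and a positive integer $d\ge\dim_{\rm GOAL\text{-}BE}(\mathcal F,\mathcal D_{\mathcal F},\epsilon/H)$. We keep the original thresholds,

$$
\zeta_{\rm act}=\frac{2\epsilon}{H},\qquad
\zeta_{\rm elim}=\frac{\epsilon}{4H\sqrt d},\qquad
\zeta_{\rm goal}=\frac{\epsilon}{600H\sqrt d}.\tag{4}
$$

**Assumption 5.2** (Realizability). *The class $\mathcal F$ contains $Q^*$.*

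**Definition 5.3** (Covering Numbers). *Let $N$ be the least integer such that every $\mathcal F_h$ has a sup-norm $\zeta_{\rm elim}/8$-cover with at most $N$ points. Let $M$ be the least size of a set $\mathcal G_0\subset\mathcal G$ such that every $g\in\mathcal G$ has some $g_0\in\mathcal G_0$ with*

$$
|u_h(s,a,g)-u_h(s,a,g_0)|\le\zeta_{\rm goal}\quad\text{for all }h,s,a\text{ and all }u\in\{r,Q^*\}.
$$

*Define $M_{\mathcal F}$ in the same way, with $u$ ranging over $\{r\}\cup\mathcal F$.*

In the original notation, $N=\mathcal N(\mathcal F,\zeta_{\rm elim}/8)$ and $M_{\mathcal F}=\mathcal N(\mathcal G,\zeta_{\rm goal})$. Realizability gives $M\le M_{\mathcal F}$.

**Theorem 5.4** (Sample Complexity of `GOALIVE`). *Suppose that Assumption 5.2 holds, that $M$ and $N$ are finite, and that all residuals lie in $[-B,B]$. Let $K=dH+1$, and run Algorithm 1 with the thresholds (4) and*

$$
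n_{\rm act}\ge\frac{2B^2H^2}{\epsilon^2}\log\frac{4KH}{\delta},\qquad
n_{\rm elim}\ge\frac{40B^2H^2d}{\epsilon^2}\log\frac{4K(M+N^2)}{\delta}.\tag{5}
$$

*With probability at least $1-\delta$, the algorithm stops within $K$ iterations and returns a policy $\pi$ with $J(\pi)\ge J^*-3\epsilon$. In that event it uses at most $K(n_{\rm act}+n_{\rm elim})$ episodes.*

*Proof.* The proof is in Appendix A. □

The original proof takes $B=3$ (Zheng et al., 2024, Appendix D.5). This bound holds, for instance, when hypotheses take values in $[0,1]$, as in Jin et al. (2021).

**Corollary 5.5** (Theorem 5.9 of Zheng et al., 2024). *Suppose that Assumption 5.2 holds and that all residuals lie in $[-3,3]$. Let $d=\dim_{\rm GOAL\text{-}BE}(\mathcal F,\mathcal D_{\mathcal F},\epsilon/H)$ and $\iota=\log^2[M_{\mathcal F}Hd/(\delta\epsilon)]$, with $d\ge1$, $N\ge2$, and $\iota\ge1$. Run Algorithm 1 with the thresholds (4) and*

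$$
n_{\rm act}=2592H^2\iota/\epsilon^2,\qquad n_{\rm elim}=4608H^2d\,(\log N)^2\iota/\epsilon^2.
$$

*With probability at least $1-\delta$, it returns a $3\epsilon$-optimal policy after $\mathcal O(H^3d^2(\log N)^2\iota/\epsilon^2)$ episodes.*

*Proof.* These sample sizes satisfy (5). Appendix B.1 gives the arithmetic. □

The conditions on $d$, $N$, and $\iota$ only keep the original formulas from degenerating. The thresholds are undefined at $d=0$, and the stated episode bound vanishes when $N=1$ or $\iota\to0$. The condition $\iota\ge1$ is automatic if $H\ge3$ or $\delta\epsilon\le1/e$. Theorem 5.4 covers the degenerate cases too.

**Lemma 5.6** (Both Corrections Are Necessary). *Corollary 5.5 becomes false if either*

1. *the left side of (3) is replaced by $|\max_g\widehat{\mathcal E}(f,\pi^t,h^t,g)|$, or*
2. *the bound on residuals is dropped, leaving only the ranges in §2.*

*Proof.* Appendix B.2 gives a counterexample for each part. □

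The ranges in §2 always allow $B=H$. Theorem 5.4 therefore applies to them as well, with sample sizes larger by a factor of order $H^2$.

**Comparison with the Original Proof.** Lemma D.2 of Zheng et al. (2024) proves concentration on the product of two covers. It then transfers both the empirical and the true errors, first to all goals and then to all hypotheses. Five more lemmas (C.1–C.4 and D.1) complete the argument. We replace Lemma D.2 and its uses by two triangle inequalities, (6) and (7) below. The remaining steps are the standard ones, written directly.

Uniform convergence is not hidden elsewhere in our argument. For $\epsilon<1/2$, the example in §3.1 satisfies Theorem 5.4 with $B=d=M=1$ and $N=2$. In that example $M_{\mathcal F}=\infty$, and the conclusion of Lemma D.2 fails for every batch.

**Dependence on the Goal Space.** If the rewards of two goals differ by at most $\eta$ everywhere, then the returns of any policy differ by at most $H\eta$, and so do the optimal values. Hence $M$ is at most the size of a $\zeta_{\rm goal}/H$-cover of the known reward functions. The learner can thus set the sample sizes without knowing $Q^*$, however irregularly the other hypotheses vary with the goal.

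## Structure of Appendix

Appendix A is the complete proof of Theorem 5.4. Appendix B checks the original parameters and gives the two counterexamples.

## A. Proof of Theorem 5.4

*Proof.* Write $\alpha=\epsilon/H$ and $\zeta=\zeta_{\rm elim}$. Then $\zeta_{\rm act}=2\alpha$, $4\zeta=\alpha/\sqrt d$, and $\zeta_{\rm goal}=\zeta/150$.

**Elimination.** Condition on the history before an elimination batch. This fixes $\pi^t$ and $h=h^t$, which we omit from $\mathcal E$ and $\widehat{\mathcal E}$ in this step. Call $f$ *bad* if it has a witness, that is, a goal $g$ with $|\mathcal E(f,g)|>4\zeta$.

Round $f_h$ and $f_{h+1}$ to points of the $\zeta/8$-covers of $\mathcal F_h$ and $\mathcal F_{h+1}$. This divides $\mathcal F$ into at most $N^2$ cells. Two hypotheses in one cell differ by at most $\zeta/4$ in each of these two components, so their residuals at any common goal differ by at most $\zeta/2$. List the following pairs:

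- $(Q^*,g_0)$ for each $g_0\in\mathcal G_0$;
- one pair $(\bar f,\bar g)$ of a bad hypothesis and its witness, from each cell that contains a bad hypothesis.

The list has at most $M+N^2$ entries and does not depend on the batch. Note that $(0.9\zeta)^2\ge\alpha^2/(20d)$. By (2), (5), and a union bound, with probability at least $1-\delta/(2K)$ every listed pair satisfies $|\widehat{\mathcal E}-\mathcal E|<0.9\zeta$. This has two consequences.

(i) *$Q^*$ passes the test (3).* Moving any goal $g$ to its representative $g_0$ changes each of the three terms of the residual of $Q^*$ by at most $\zeta_{\rm goal}$. Since $\mathcal E(Q^*,g_0)=0$,

$$
|\widehat{\mathcal E}(Q^*,g)|\le|\widehat{\mathcal E}(Q^*,g_0)|+3\zeta_{\rm goal}<0.9\zeta+0.02\zeta<\zeta.\tag{6}
$$

(ii) *Every bad $f$ fails the test (3).* If $(\bar f,\bar g)$ is the pair listed for the cell of $f$, then

$$
|\widehat{\mathcal E}(f,\bar g)|\ge|\widehat{\mathcal E}(\bar f,\bar g)|-0.5\zeta>4\zeta-0.9\zeta-0.5\zeta>\zeta.\tag{7}
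$$

**Activation.** Condition on the history before an activation batch, which fixes $f^t$. By (2), (5), and a union bound, with probability at least $1-\delta/(2K)$,

(iii) *$|\widehat{\mathcal E}(f^t,\pi^t,h,g^*)-\mathcal E(f^t,\pi^t,h,g^*)|<\alpha$ for all $h\in[H]$.*

The first $K$ iterations draw at most $2K$ batches. So with probability at least $1-\delta$, statements (i)–(iii) hold for all of these batches. We work on this event. By (i), $Q^*$ is not eliminated in these iterations, so Line 1 always has a candidate.

**Termination.** Suppose that none of the first $K=dH+1$ iterations stops. Then some $d+1$ of them, $t_1<\dots<t_{d+1}$, choose the same step $h$. Line 3 and (iii) give

$$
\mathcal E(f^{t_i},\pi^{t_i},h,g^*)>2\alpha-\alpha=\alpha.
$$

The hypothesis $f^{t_i}$ passed all earlier tests, so (ii) gives

$$
\sum_{j<i}\sup_{g\in\mathcal G}\mathcal E(f^{t_i},\pi^{t_j},h,g)^2\le d\,(4\zeta)^2=\alpha^2.
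$$

By Definition 5.1, the dimension at scale $\alpha$ is at least $d+1$, a contradiction.

**Optimality.** Let $t\le K$ be the iteration that stops. Since $\pi^t$ is greedy for $f^t$, the residuals telescope along each of its trajectories:

$$
\sum_{h=1}^H\Delta_h(f^t,g^*)=v(f^t)-\sum_{h=1}^Hr_h(s_h,a_h,g^*).
$$

Since $Q^*\in\mathcal B^{t-1}$, we also have $J^*=v(Q^*)\le v(f^t)$. Taking expectations, and then using the stopping rule and (iii),

$$
J^*-J(\pi^t)\le v(f^t)-J(\pi^t)=\sum_{h=1}^H\mathcal E(f^t,\pi^t,h,g^*)\le2H\alpha+H\alpha=3\epsilon.\qquad\square
$$

## B. Proofs of the Remaining Results in §5

### B.1. Proof of Corollary 5.5

*Proof.* Let $\ell=\sqrt\iota\ge1$. We have $K\le2dH$ and, since $N\ge2$, also $M+N^2\le\frac54M_{\mathcal F}N^2$. Therefore

$$
\log\frac{4KH}{\delta}\le2\ell+\log8\le5\iota,
$$

$$
\log\frac{4K(M+N^2)}{\delta}\le\ell+\log10+2\log N\le10(\log N)^2\iota.
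$$

For the last inequality, the ratio $(\ell+\log10+2\log N)/(\ell\log N)^2$ decreases in both $\ell$ and $N$, and it is below $9.8$ at $\ell=1$, $N=2$. With $B=3$, condition (5) now follows from $18\cdot5\le2592$ and $360\cdot10\le4608$. Theorem 5.4 bounds the number of episodes by

$$
2dH(n_{\rm act}+n_{\rm elim})=\mathcal O\big(H^3d^2(\log N)^2\iota/\epsilon^2\big).\qquad\square
$$

### B.2. Proof of Lemma 5.6

*Proof.* Fix $\epsilon=\delta=1/4$.

**Position of the Absolute Value.** Take $H=1$, $\mathcal A=[k]$, and $\mathcal G=\{g^*,g'\}$. Every action has reward $0$ at $g^*$ and reward $1$ at $g'$. Let $\mathcal F=\{Q^*,q^1,\dots,q^k\}$, where $q^i(a,g^*)=\mathbb 1\{a=i\}$ and $q^i(a,g')=0$.

All residuals lie in $[-1,1]$, and every $q^i$ has error $-1$ at $g'$ under every policy. Hence Definition 5.1 admits no sequence of length two, and $d=1$. Also $N=k+1$ and $M_{\mathcal F}=2$.

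While any $q^i$ remains, the algorithm selects one, plays action $i$, and observes the error $1>2\epsilon$. The modified statistic of $q^j$ is $|\max\{\mathbb 1\{i=j\},-1\}|=\mathbb 1\{i=j\}$, so only $q^i$ is removed. The algorithm thus needs at least $k$ episodes. For large $k$, this exceeds the claimed $\mathcal O(\log^2k)$.

**Range of the Residuals.** Take $H\ge2$, one action, one goal, and states $\{0,1\}$. The first reward is zero, and $s_2$ is a fair coin. The state then stays fixed, with $r_h(s)=s$ for $h\ge2$. Let $\mathcal F_h=\{Q_h^*\}$ for $h\ge2$, and let $\mathcal F_1$ consist of the two constants $Q_1^*=(H-1)/2$ and $H$.

There is only one policy, so $d=1$. Also $N=2$ and $M_{\mathcal F}=1$, which gives $n:=n_{\rm elim}=\Theta(H^2\log^2H)$.

The first iteration selects the constant $H$. Its residual is at least $1$ at step one and is zero afterwards. The algorithm therefore tests step one and removes this hypothesis. On the same batch, the empirical error of $Q^*$ is $(H-1)(1/2-X/n)$, where $X\sim\mathrm{Binomial}(n,1/2)$. So $Q^*$ survives only if

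$$
|X-n/2|\le\frac{n}{16H(H-1)}=\mathcal O(\log^2H).
$$

Each value of $X$ has probability $\mathcal O(n^{-1/2})$, so this event has probability $\mathcal O((\log H)/H)$. With probability tending to one as $H\to\infty$, the set $\mathcal B^1$ is empty and the algorithm returns no policy. □
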